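# Purification Without Purity: How One Direction and Averaging Replace Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li explained adversarial training on sparse coding data as *feature purification*: neurons learn dictionary atoms contaminated by a small dense mixture, and adversarial examples remove the contamination. We prove that optimal robustness needs neither the adversarial examples nor the pure neurons.

Consider noisy $k$-sparse data over $d$ identically distributed atoms. For ReLU networks of **every depth**, every near-minimizer of clean training with suitable weight decay is accurate, and is fooled along one fixed direction at radius $O(1/\sqrt d)$. Delete this direction from the first layer *after* training, and take a majority vote over independent runs. The result withstands **all** perturbations of radius $\Omega(1/\sqrt k)$, which is optimal for any classifier. Applied to the polynomial-time clean training algorithm of Allen-Zhu and Li, the same two steps match the radius they obtain by adversarial training.

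For two layers, we show that adversarial training has asymptotically the same optimal value as clean training with that direction deleted, and that its minimizers are **not pure**: their weight is spread over order $d/k$ atoms per neuron. Finally, for $k\ll n\le d$, the best robust radius with a first layer of rank $n$ is $\Theta(\sqrt{n/(kd)})$, whatever the later layers are.

# 1 Introduction

Networks that generalize well can be fooled by tiny perturbations [24], and the standard remedy is adversarial training [16]. Allen-Zhu and Li [1] gave an influential account of what this remedy does to the features of a network. Their inputs are noisy $k$-sparse combinations of $d$ orthonormal atoms. They proved that a gradient algorithm drives the neurons of a two-layer network toward single atoms, while adding to each a small *dense mixture* of the other atoms. The mixture makes the network non-robust, and adversarial training repairs the network with a small change of its weights.

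This account suggests that adversarial examples are needed for the repair, and that robust networks have pure neurons. Its proofs, however, concern one two-layer algorithm, with a frozen output layer and a hand-set bias schedule. Deeper networks are left as an open problem in [1].

> **Questions**
>
> *What does a cleanly trained deep network lack in order to be robust? Does it take adversarial examples to supply it? Are the features of the best robust network pure?*

**Our results.** We answer these questions in the sparse coding model with identically distributed, equally weighted atoms, for all $1\ll k\le d/\log^3d$. Let $u$ be the unit vector along the dense mixture.

1. **Clean training fails along $u$ at every depth.** Every near-minimizer of the logistic loss with weight decay is accurate. A step of length $O(1/\sqrt d)$ along $\pm u$ fools it on almost all inputs (Theorem 5.1).

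2. **Clean training has already learned what robustness needs.** Remove $u$ from the first layer of each of $d\log d$ independent runs, with no retraining, and let the runs vote. The vote is robust at the optimal radius $\Omega(1/\sqrt k)$. Neither step suffices alone. This follows from a theorem about general architectures, optimizers and symmetric distributions (Theorem 5.2, Corollary 5.3).

3. **Adversarial training does no better.** For radii between $\log d/\sqrt d$ and $o(1/\sqrt k)$, averaging networks trained on clean data with $u$ deleted attains the optimum of the adversarial objective (Theorem 5.4).

4. **Optimal robust features are not pure.** At those radii, in any near-minimizer of two-layer adversarial training, the top $o(d/k)$ atoms of each neuron carry a vanishing fraction of the total weight. The scale $d/k$ is sharp (Theorem 5.5). Pure neurons cost a factor $\sqrt{d/k}$ more in norm (Proposition 5.6).

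5. **Rank limits robustness.** With a first layer of rank $n$, the best radius is $\Theta(\sqrt{n/(kd)})$ (Theorem 5.7).

> **The Principle of Deletion and Averaging**
>
> Clean training leaves two defects. One is shared by all runs and occupies a single direction. The other varies between runs and, on average, is spread evenly over the remaining directions. Deleting the first and averaging out the second gives optimal robustness.

This confirms, at every depth, the thesis of [1] that robustness requires no new features. It refutes the idea that robust features must be individual atoms.

**Scope.** Theorems 5.1, 5.4 and 5.5 describe all near-minimizers of a population objective. We do not prove that gradient descent finds one quickly. Theorem 5.2 needs no optimality, and Corollary 5.3b is a polynomial-time guarantee. The theorems of [1] concern a different objective, and none is contradicted.

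## 1.1 Related Works

**Non-robustness of clean training.** Besides [1], the closest results show that gradient methods bias two-layer networks toward non-robust solutions on nearly orthogonal points or clusters [9, 15, 27]. The view that attacks exploit weak but predictive features is due to [13, 26]. Theorem 5.1 makes that view rigorous at arbitrary depth, on data where accuracy forces the network to denoise.

**Provable robustness.** Adversarial training is analyzed at the level of features in [1, 14]. Other routes change the activation [17], use a sparse encoder [23], or smooth with noise far larger than the attack [6]. Our first route leaves the architecture, the data and the training unchanged.

**Ensembles.** Rotation invariance of learning algorithms goes back to [18]. That ensembles inherit symmetries of the data is proved in [10, 19]. Gradient diversity is known to help ensembles [29], and gradients can cancel in Bayesian averages [4]. We show that a symmetry unknown to the learner forces the largest possible diversity outside a small subspace. Our notion of margin is a first-layer version of the all-layer margin of [28].

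**Superposition.** Elhage et al. [8] observed that vulnerability tracks the number of features per dimension; see also [11, 22]. Measurements disagree on whether adversarial training reduces superposition [3, 7, 11]. In our model, having fewer dimensions than features has an exact cost, while mixing many features in each neuron is optimal.

# 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm. Throughout, $k\to\infty$ and $k\le d/\log^3d$, and statements hold for large enough $k$. The parameters $\sigma,\kappa,L,\mu,\varepsilon$ are constants, on which $O(\cdot)$ and $\Omega(\cdot)$ may depend.

**Sparse coding model.** For an orthogonal matrix $\mathbf M$, a vector $w^\star\in\{\pm1\}^d$ and $\sigma>0$, let
$$x=\mathbf Mz+\xi,\qquad \xi\sim\mathcal N\Big(0,\frac{\sigma^2}{d}I\Big),\qquad y=\mathrm{sign}\langle w^\star,z\rangle .$$
The noise is independent of $z$. The columns of $\mathbf M$ are the atoms. The learner knows neither $\mathbf M$ nor $w^\star$.

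**Assumption 2.1.** *The $z_j$ are i.i.d. and symmetric, with $|z_j|\le1$, $\mathbb Ez_j^2=1/d$ and $\Pr[z_j\ne0]\le k/d$. With probability $\kappa k/d$, where $\kappa>0$, the coordinate $z_j$ is drawn uniformly from $\pm[1/\sqrt k,2/\sqrt k]$. We then call it smooth.*

For example, take $\kappa=3/14$, let $z_j=\pm1$ with total probability $1/(2d)$, and let $z_j=0$ otherwise. This law also satisfies Assumption 2.1 of [1].

**The dense direction.** Put
$$u=\mathbf Mw^\star/\sqrt d,\qquad P=I-uu^\top .$$
The vector $u$ is the direction of $\mathbb E[yx]$, so it can be estimated from clean data (Remark D.2).

**Errors.** The robust error at radius $\tau$ is
$$\mathcal E_\tau(f)=\Pr\big[\exists\,\delta,\ \|\delta\|\le\tau:\ yf(x+\delta)\le0\big].$$
The clean error is $\mathcal E_0(f)$.

# 3 Warmup Intuitions

Take $\mathbf M=I$ and $w^\star=\mathbf 1$. The label is the sign of $\sum_jz_j$. The linear estimate $\sum_jx_j$ contains noise of variance $\sigma^2$, so an accurate network has to denoise.

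**Pure neurons are expensive.** One can soft-threshold each $x_j$ and add the results. About $k$ neurons fire, so the gradient has norm $\sqrt k$ and the robust radius is $1/\sqrt k$. The product of the Frobenius norms of the two layers is of order $d$.

**Mixed neurons are cheap.** As in hashing-based sketches [5], split the coordinates into $O(k)$ blocks and soft-threshold the block sums. Most blocks contain no active atom, so this also denoises, and the norm falls to $\sqrt{kd}$. But each firing neuron now exposes $d/k$ coordinates, and the radius falls to $1/\sqrt d$.

**Averaging leaves one direction.** Average the block network over random partitions. All inactive atoms then receive about the same gradient, so the unwanted part of the gradient is a multiple of $u$. Deleting $u$ removes it.

| Network | Atoms per neuron | Norm | Radius |
|---|---|---|---|
| Pure | $1$ | $d$ | $k^{-1/2}$ |
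| One partition | $d/k$ | $\sqrt{kd}$ | $d^{-1/2}$ |
| Averaged partitions | $d/k$ | $\sqrt{kd}$ | $d^{-1/2}$ |
| Averaged, with $u$ deleted | $d/k$ | $\sqrt{kd}$ | $k^{-1/2}$ |

Our theorems establish this behavior for trained networks whose weights we cannot write down.

# 4 Learner Network and Training

We use ReLU networks of depth $L\ge2$, with weight matrices $W=W_1,\dots,W_L$, arbitrary biases in every layer, and hidden width $m\ge d\log d$. We write $f(x)=g(Wx)$ to single out the first layer. Define
$$C(f)=\prod_l\|W_l\|_F,\qquad \mathbf{Reg}(f)=\frac\lambda L\sum_l\|W_l\|_F^2,\qquad \lambda=\mu\,(kd)^{-1/L}.$$
With this scaling, a network of norm $\sqrt{kd}$ and balanced layers pays $\mu$.

## 4.1 Clean and Adversarial Training

Let $\ell(a)=\log(1+e^{-a})$ and $\mathbf{Loss}_\tau(f)=\mathbb E\sup_{\|\delta\|\le\tau}\ell(yf(x+\delta))$. We consider
$$\mathbf{Obj}_\tau(f)=\mathbf{Loss}_\tau(f)+\mathbf{Reg}(f),\qquad \mathbf{Obj}_\perp(f)=\mathbf{Loss}_0(f\circ P)+\mathbf{Reg}(f).$$
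Thus $\mathbf{Obj}_0$ is clean training, $\mathbf{Obj}_\tau$ is adversarial training, and $\mathbf{Obj}_\perp$ is clean training with $u$ deleted from the data. Their infima are $\mathrm{OPT}_0$, $\mathrm{OPT}_\tau$ and $\mathrm{OPT}_\perp$. An *$\eta$-minimizer* is a network within $\eta$ of the infimum.

## 4.2 Deleting and Voting

A *learner* is any randomized map from data to a function $f(x)=g(Wx)$. Here $g$ can be any measurable function.

**Definition 4.1.** *A learner is equivariant if applying an orthogonal matrix $U$ to all inputs changes the law of its output from that of $(g,W)$ to that of $(g,WU^\top)$.*

Gradient descent and SGD are equivariant when the first layer is fully connected and has i.i.d. centered Gaussian initialization. Momentum and weight decay preserve this. Any other learner becomes equivariant if one rotates its inputs at random and absorbs the rotation into $W$.

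**Definition 4.2.** *$f$ has margin $\gamma$ at $(x,y)$ if $y\,g(Wx+e)>0$ whenever $\|e\|\le\gamma\|W\|_F$.*

The algorithm below takes a subspace $V$, and $P$ denotes the projection onto $V^\perp$. For sparse coding, $V=\mathrm{span}(u)$.

> **Algorithm 1** (delete and vote)
>
> 1. Run the learner $N$ times on independent clean samples, obtaining $f_1,\dots,f_N$.
> 2. Draw independent $\zeta_n\sim\mathcal N(0,\frac{\sigma^2}d(I-P))$, and set $\tilde f_n(x)=f_n(Px+\zeta_n)$.
> 3. Output $F=\sum_n\mathrm{sign}(\tilde f_n)$.

Step 2 replaces $W_n$ by $W_nP$ and shifts the first-layer biases. The $\zeta_n$ are drawn once. The attacker sees all of $F$.

# 5 Statements and Explanations of Our Main Results

## 5.1 Clean Training and Robustness Without Adversarial Training

**Theorem 5.1** (clean training). *Fix $L\ge2$ and $\varepsilon>0$. For every sufficiently small constant $\mu>0$ there is a constant $T$ such that every $o(1)$-minimizer $f$ of $\mathbf{Obj}_0$ satisfies*

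*(a) $\mathbf{Obj}_0(f)\le\varepsilon$ and $\mathcal E_0(f)\le\varepsilon$;*

*(b) $\Pr\big[\,y\,f(x-yTu/\sqrt d)<0\,\big]\ge1-\varepsilon$.*

The attack is the same for all near-minimizers, so it also defeats their majority vote. For comparison, the attack in [1] has radius about $\sqrt d/k^2$ and requires $k\gtrsim d^{1/3}$.

The next theorem does not assume the sparse coding model.

**Theorem 5.2** (delete and vote). *Let $(x_0,y)$ be any random labeled point, and let $x=x_0+\xi$ with independent $\xi\sim\mathcal N(0,\sigma^2I/d)$. Let $\mathcal G$ be a group of orthogonal matrices such that $(Ux_0,y)$ has the law of $(x_0,y)$ for all $U\in\mathcal G$. Let $V$ be a $\mathcal G$-invariant subspace such that every nonzero $\mathcal G$-invariant subspace of $V^\perp$ has dimension at least $r$.*

*Suppose the output $f$ of an equivariant learner has margin $\gamma$ at a fresh example with probability at least $1-\varepsilon$.*

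*(a) Let $\delta\in V^\perp$ have norm at most $\tau$. It may depend on $(x,y)$ and on other runs, but not on $f$. Then*
$$\Pr[yf(x+\delta)\le0]\le\varepsilon+\frac{\tau^2}{r\gamma^2}.$$

*(b) For $N\ge r\log d$ and every $R>0$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E_{\gamma\sqrt r/6}(F)\le4\Pr\Big[\|(I-P)x_0\|>\frac{R\sigma}{\sqrt d}\Big]+4e^{R^2/2}\sqrt\varepsilon+d^{-7}.$$

Margin $\gamma$ certifies radius $\gamma$ for one network. Algorithm 1 multiplies this by $\sqrt r/6$. In the sparse coding model, $\mathcal G$ permutes the signed atoms and $r=d-1$. Part (a) then gives a converse to the transferable attack of Theorem 5.1: perturbations orthogonal to $u$ do not transfer.

**Corollary 5.3** (optimal robustness from clean training). *Run Algorithm 1 in the sparse coding model with $N=\lceil d\log d\rceil$.*

*(a) Fix $L\ge2$, $\varepsilon>0$ and a sufficiently small constant $\mu$. There is $c>0$ such that every equivariant learner that returns $o(1)$-minimizers of $\mathbf{Obj}_0$ gives $\mathbb E\,\mathcal E_{c/\sqrt k}(F)\le\varepsilon$.*

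*(b) Suppose also that we are in the setting of [1, Theorem 5.1], with $k=d^{0.36}$ and width $d^{1+c_0}$. Let the learner be the polynomial-time clean training algorithm of [1], stopped at a random iterate. Then $\mathbb E\,\mathcal E_\tau(F)=o(1)$ at $\tau=k^{-1/2}d^{-c_0}$.*

The radius in (b) is the one obtained by adversarial training in [1, Theorem F.1]. The radius in (a) is optimal by Theorem 5.7.

## 5.2 Adversarial Training and Its Features

**Theorem 5.4** (adversarial training). *Let $\log d/\sqrt d\le\tau\le1/\sqrt k$ and $0\le\eta\le1$.*

*(a) At any depth, let $f_1,\dots,f_N$ be $N\ge d\log d$ independent outputs of an equivariant learner that returns $\eta$-minimizers of $\mathbf{Obj}_\perp$. With probability at least $1-d^{-7}$,*
$$\mathbf{Loss}_\tau\Big(\frac1N\sum_nf_n\circ P\Big)+\frac1N\sum_n\mathbf{Reg}(f_n)\le\mathrm{OPT}_\tau+\eta+O(\tau\sqrt k).$$

*(b) If $L=2$, then $|\mathrm{OPT}_\tau-\mathrm{OPT}_\perp|=O(\tau\sqrt k)$. Every $\eta$-minimizer of $\mathbf{Obj}_\tau$ is an $(\eta+O(\tau\sqrt k))$-minimizer of $\mathbf{Obj}_\perp$.*

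For $L=2$, the average in (a) is itself a two-layer network, and the left side bounds its adversarial objective. So the reduction goes both ways.

To measure purity, let $\mathrm{top}_q(w)$ be the sum of the $q$ largest values of $\langle w,\mathbf M_j\rangle^2$. For $W$ with rows $w_i$, set
$$\mathrm{Pure}_q(W)=\frac{\sum_i\mathrm{top}_q(w_i)}{\|W\|_F^2}.$$
If every neuron is close to an atom, then $\mathrm{Pure}_1(W)$ is close to $1$.

**Theorem 5.5** (adversarial training features). *Fix $L=2$, $\varepsilon>0$ and a sufficiently small constant $\mu$. There are constants $c,K>0$ such that for $\log d/\sqrt d\le\tau\le c/\sqrt k$, every $o(1)$-minimizer $f$ of $\mathbf{Obj}_\tau$ has $\mathcal E_\tau(f)\le\varepsilon$, $C(f)=\Theta(\sqrt{kd})$, and*

*(a) $\mathrm{Pure}_q(W)\le K\big(\tau\sqrt k+\sqrt{qk/d}\big)+o(1)$ for every $q$;*

*(b) $\mathrm{Pure}_q(W)\ge c$ for every $q\ge Kd/k$.*

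The conclusion that purity is unnecessary does not depend on the choice of $\lambda$, as the next statement shows. Below, $\varepsilon_0>0$ is a constant depending only on $\kappa$.

**Proposition 5.6** (the price of purity).

*(a) For every $\varepsilon>0$ there are $c>0$ and a two-layer network with $\mathbf{Loss}_{c/\sqrt k}\le\varepsilon$ and $C(f)=O(\sqrt{kd})$, in which every neuron has cosine $O(\sqrt{k/d})$ with every atom.*

*(b) A two-layer network with $\mathbf{Loss}_0\le\varepsilon_0$, each of whose neurons combines at most $q$ atoms, has $C(f)\ge d/(8\sqrt q)$.*

## 5.3 Lower Bound for Low-Rank Models

**Theorem 5.7** (rank and radius).

*(a) There is a constant $K$ such that every $f(x)=g(Wx)$ with $\mathrm{rank}\,W\le n$ has $\mathcal E_\tau(f)\ge\varepsilon_0$ at $\tau=K\sqrt{(n+k)/(kd)}$.*

*(b) For every $\varepsilon>0$ there are $K',c>0$ such that for $K'k\le n\le d$, a two-layer network with $2n$ neurons and rank $n$ has $\mathcal E_\tau\le\varepsilon$ at $\tau=c\sqrt{n/(kd)}$.*

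With $n=d$, part (a) bounds the radius of every classifier by $O(1/\sqrt k)$.

It also shows that voting cannot be dropped. Two-layer clean training has $o(1)$-minimizers of rank $O(k\log k)$ (Remark E.3). Whichever directions are deleted from them, their radius remains $O(\sqrt{\log k/d})$.

# 6 Overview of the Proofs

## 6.1 Why the Dense Direction Is Used

We construct a random displacement $\Delta$ that changes the label while keeping the input typical. Its mean is along $u$, and its covariance is only $O(1/(kd))$. So a network of norm $O(\sqrt{kd})$ changes by $O(1)$ under $P\Delta$, at any depth.

Reading $\langle u,x\rangle$ costs norm $\sqrt d$, which is negligible. Near-optimality therefore forces the network to be calibrated on the tails of this statistic. Far in a tail, the evidence it carries exceeds the $O(1)$ that the other directions can supply.

## 6.2 Why Deleting and Voting Works

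The signal along $u$ is comparable to the noise. Replacing it by fresh noise is a bounded change of measure, and so preserves accuracy.

On $u^\perp$, the expectation of $W^\top W/\|W\|_F^2$ commutes with all permutations of the atoms. It is therefore a multiple of the identity, with eigenvalue at most $1/(d-1)$. On average over runs, a worst-case perturbation disturbs the first layer no more than a random one.

## 6.3 Why Pure Neurons Are Suboptimal

For two layers, symmetrizing a network lowers its loss and preserves its norm. After symmetrization, any $q$ atoms of a unit neuron affect the output by only $O(\sqrt q/d)$. Erasing them from all neurons changes the loss by $O(\sqrt{qk/d})$ and saves their weight decay. An optimal network thus puts little weight on them.

# 7 Conclusion

In this model, optimal robustness comes from deleting one direction and spreading the first layer over many directions. Both can be done after clean training, at any depth. Purity of the neurons is unnecessary, and two-layer adversarial training with our weight decay avoids it.

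Our proofs use exact symmetry, and we have not optimized the constants. Three problems remain: approximate symmetry, the running time of gradient descent on our objectives, and the features of adversarial minimizers when $L>2$. The spectral bound in Lemma D.1 can be computed from trained weights, so the mechanism can be tested on data with no known symmetry.

# Appendix: Complete Proofs

Section A constructs the block network. Section B constructs the displacement and proves the lower bounds. Sections C, D, E and F prove Theorems 5.1, 5.2, 5.4 and 5.5.

## A Notations and Warmups

By an orthogonal change of basis, assume $\mathbf M=I$ and $w^\star=\mathbf 1$. Write
$$s=\sum_jz_j,\qquad t=\sum_jx_j,\qquad \nu^2=1+\sigma^2 .$$
Then $x=Px+t\mathbf 1/d$. The variable $t-s\sim\mathcal N(0,\sigma^2)$ is independent of $(z,P\xi)$. We use the following facts.

- $\mathbb Es^2=1$ and $\mathbb Et^2=\mathbb E\|x\|^2=\nu^2$. Also $\mathbb Ee^{|t|}=O(1)$, since $\mathbb E\cosh z_j\le1+1/d$.
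- $\Pr[|s|\le a]\le10a/\sqrt\kappa+o(1)$. Indeed, with probability $1-o(1)$ there are at least $\kappa k/2$ smooth coordinates. Given everything except their magnitudes, $s$ is log-concave with variance at least $\kappa/24$. Such a density is bounded by the inverse standard deviation.
- The loss $\ell$ is convex and $1$-Lipschitz, with $\ell''\le1/4$ and $\mathbb 1[a<1]\le4\ell(a)$.
- $\mathrm{Lip}(g)\|W\|_F\le C(f)$ and $\mathbf{Reg}(f)\ge\lambda C(f)^{2/L}$. Rescaling the layers attains equality in the latter without changing $f$.

All optimal values are at most $\log2$. Hence every $1$-minimizer has $\mathbf{Reg}(f)\le2$ and $C(f)=O(\sqrt{kd})$.

Let $\mathsf{Sym}F$ be the average of $F$ over all permutations of the coordinates. In $L^2$, this is the orthogonal projection onto symmetric functions. By convexity, $\mathbf{Loss}_0(\mathsf{Sym}F)\le\mathbf{Loss}_0(F)$.

**Lemma A.1** (block network). *For every $\varepsilon>0$ there are $K,c>0$ such that for $Kk\le n\le d$, a two-layer network $f$ with $2n$ neurons and rank $n$ satisfies*
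$$C(f)\le K\sqrt{nd},\qquad \mathbf{Loss}_{c\sqrt{n/(kd)}}(f)\le\varepsilon,\qquad \mathbf{Loss}_0(f\circ P)\le\varepsilon .$$
*Consequently, at every depth, $\mathrm{OPT}_0$ and $\mathrm{OPT}_\perp$ are at most $2\varepsilon$ for small enough $\mu$.*

*Proof.* Fix a small $\alpha\in(0,1)$. Let $\beta=\alpha/\sqrt k$ and $n\ge\nu^4k/\alpha^4$. Partition $[d]$ into $n$ blocks with sizes in $[d/(2n),2d/n]$. Let $X_B,Z_B,\Xi_B$ be the sums of $x,z,\xi$ over block $B$. Put
$$\phi(a)=\mathsf{ReLU}(a-\beta)-\mathsf{ReLU}(-a-\beta),\qquad h(x)=\sum_B\phi(X_B).$$

The errors $\phi(X_B)-Z_B$ are independent and symmetric. If $Z_B\ne0$, the error is at most $\beta+|\Xi_B|$ in absolute value, and there are at most $k$ such blocks in expectation. Otherwise it is at most $\Xi_B^2/(4\beta)$. Since $\mathbb E\Xi_B^2\le2\sigma^2/n$,
$$\mathbb E(h-s)^2\le2k\Big(\beta^2+\frac{2\sigma^2}n\Big)+\frac{3\sigma^4}{4n\beta^2}\le7\alpha^2 .$$

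Next, $|\phi(a+e)-\phi(a)|\le|e|(|a|+|e|)/\beta$, because the left side vanishes when $|a|+|e|\le\beta$. The vector $e$ of block sums of $\delta$ has $\|e\|\le\sqrt{2d/n}\,\|\delta\|$, and
$$|h(x+\delta)-h(x)|\le\|e\|(\|X\|+\|e\|)/\beta,\qquad \mathbb E\|X\|^2=\nu^2 .$$
If $\|\delta\|\le\alpha^2\sqrt{n/(2kd)}$, then $\|e\|\le\alpha\beta$. If $\delta=Px-x$, then $\|e\|\le\sqrt2\alpha\beta|t|$. In both cases the expected worst change is $O(\alpha)$, with a constant depending only on $\sigma$.

Take $f=h/\sqrt\alpha$, so that $C(f)=2\sqrt{nd/\alpha}$. Both losses are at most
$$\Pr[|s|\le\alpha^{1/4}]+e^{-\alpha^{-1/4}}+O(\sqrt\alpha),$$
which is at most $\varepsilon$ for small $\alpha$.

For the last claim take $n=\lceil Kk\rceil$. If $L>2$, carry $\mathsf{ReLU}(\pm f)$ through the remaining layers. This multiplies $C(f)$ by a constant. After rescaling, $\mathbf{Reg}$ is at most $\mu$ times a constant independent of $\mu$. ∎

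This proves Theorem 5.7b.

## B A Displacement That Changes the Label

**Lemma B.1.** *For every constant $\theta>0$ there is a random vector $\Delta$ such that the pairs $(z_j,\Delta_j)$ are i.i.d. and independent of $\xi$, and the following hold.*

*(a) $0\le\Delta_j\le O(1/k)$, $\mathbb E\Delta_j=\theta/d$ and $\mathbb E\Delta_jz_j=0$. Also $\Delta_j=0$ unless $|z_j|\le2/\sqrt k$. In particular $\mathrm{Var}\,\Delta_j=O(1/(kd))$, and $\sum_j\Delta_j\to\theta$ in probability.*

*(b) For $z'=z-\Delta$ and every function $H\ge0$,*
$$\mathbb EH(z')\le e^{72\theta^2/\kappa}\sqrt{\mathbb EH(z)^2}.$$

*Proof.* Write a smooth coordinate as $z_j=\pm(1+U)/\sqrt k$, with $U$ uniform on $[0,1]$ and an independent fair sign. Set
$$\Delta_j=\frac{aU(1-U)}{\sqrt k},\qquad a=\frac{6\theta}{\kappa\sqrt k}.$$
On other coordinates set $\Delta_j=0$. Part (a) follows from $\mathbb EU(1-U)=1/6$ and the independence of the sign.

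A smooth coordinate becomes $\pm(1+U')/\sqrt k$, where $U'=U\mp aU(1-U)$. This map is an increasing bijection of $[0,1]$ with derivative in $[1-a,1+a]$. So the density of $U'$ is within $2a$ of $1$. The likelihood ratio of $z'$ to $z$ therefore has second moment at most
$$(1+4a^2\kappa k/d)^d\le e^{144\theta^2/\kappa}.$$
Cauchy–Schwarz gives (b). ∎

Write $x'=z'+\xi$, and let $s'$ and $y'$ be the sum and label of $z'$.

**Lemma B.2.** *Let $\theta=4$. There is $\varepsilon_0=\varepsilon_0(\kappa)>0$ with the following property. If $\Pr[(z,\xi)\in\mathcal S]\ge1-4\varepsilon_0$, then with probability at least $1/3$ we have $y=1$, $y'=-1$, and both $(z,\xi),(z',\xi)\in\mathcal S$. In particular,*
$$\mathbb E\,\ell(yF(z,\xi))\le\varepsilon_0\quad\Longrightarrow\quad\mathbb E|F(z,\xi)-F(z',\xi)|\ge\tfrac12. \tag{B.1}$$

*Proof.* Symmetry and Chebyshev's inequality give $\Pr[0\le s\le2]\ge3/8$. With probability $1-o(1)$ we have $s-s'\ge3$. By Lemma B.1b, $\Pr[(z',\xi)\notin\mathcal S]\le e^{1152/\kappa}\sqrt{4\varepsilon_0}$. A union bound proves the first claim for small $\varepsilon_0$. For (B.1), take $\mathcal S=\{yF\ge1\}$. ∎

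*Proof of Theorem 5.7a.* Let $\Pi$ project onto the row space of $W$. Then
$$\mathbb E\|\Pi\Delta\|^2\le n\,\mathrm{Var}\,\Delta_1+\frac{16}d=O\Big(\frac{n+k}{kd}\Big).$$
Choose $K$ so that $\Pr[\|\Pi\Delta\|>\tau]\le1/4$. Suppose $\mathcal E_\tau(f)<\varepsilon_0$, and apply Lemma B.2 to the robustly classified points. With positive probability, $f(x-\Pi\Delta)>0$ and $f(x')<0$. This is impossible, because $W(x-\Pi\Delta)=Wx'$. ∎

*Proof of Proposition 5.6b.* Let $a_i$ be the output weights. By (B.1),
$$\frac12\le\sum_i|a_i|\,\mathbb E|\langle w_i,\Delta\rangle|\le\frac4d\sum_i|a_i|\|w_i\|_1\le\frac{4\sqrt q}{d}\,C(f).\qquad∎$$

## C Why Clean Training Is Non-Robust at Every Depth

Theorem 5.1a follows from Lemma A.1. For part (b), let $f$ be an $o(1)$-minimizer of $\mathbf{Obj}_0$, and put $p(x)=1/(1+e^{-f(x)})$.

**Lemma C.1** (calibration). *For $a\ge0$ and $\psi=\mathsf{ReLU}(\pm t-a)$, we have $\mathbb E[\psi\,(p-\mathbb 1_{y=1})]=o(1)$.*

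*Proof.* We first free one unit in each hidden layer. By Cauchy–Schwarz, layer $l$ has a unit whose incoming and outgoing weight norms multiply to at most $\|W_l\|_F\|W_{l+1}\|_F/m$. Replace its activation by its value at $x=0$, absorb this constant into the next biases, and zero its weights. The output changes by at most $C(f)\|x\|/m$, and no weight norm grows. Doing this in every layer changes the output by $O(\sqrt{kd}/m)=o(1)$ in $L^1$.

For $|\beta|\le1$, the freed units can form a chain that adds $\beta\psi$ to the output. Its weight norms multiply to $|\beta|\sqrt d$. Once balanced, it adds at most $\lambda d^{1/L}=\mu k^{-1/L}=o(1)$ to $\mathbf{Reg}$.

Near-optimality now gives $\mathbf{Loss}_0(f+\beta\psi)\ge\mathbf{Loss}_0(f)-\eta$ for some $\eta=o(1)$ and all $|\beta|\le1$. On the other hand, $\psi\le|t|$, so
$$\mathbf{Loss}_0(f+\beta\psi)\le\mathbf{Loss}_0(f)+\beta\,\mathbb E[\psi(p-\mathbb 1_{y=1})]+\beta^2\nu^2/8 .$$
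Take $\beta=\pm\sqrt\eta$. ∎

*Proof of Theorem 5.1b.* Assume $\varepsilon<1$, and put $\varepsilon'=\varepsilon/16$ and $R=\nu/\sqrt{\varepsilon'}$. Each of $|s|$ and $|t|$ exceeds $R$ with probability at most $\varepsilon'$. Apply Lemma B.1 with $\theta=3R+3$. Let $T\ge5R+4$ be a constant, and set
$$J=[-4R-4,\,-2R-2],\qquad\Lambda=[-T-R,\,-T+R].$$
In this proof, the $O(\cdot)$ constants do not depend on $T$. Define
$$H(z)=\mathbb 1[s\in J]\cdot\frac1{2R}\int_\Lambda\mathbb E_\xi\,p\big(P(z+\xi)+a\mathbf 1/d\big)\,da\ \in[0,1].$$

*Step 1: calibration makes $H$ small.* Let $\psi=\mathsf{ReLU}(-t-(T-R-1))$, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. If $y=1$, then $-t\le s-t$. Therefore
$$\mathbb E[\psi\mathbb 1_{y=1}]\le\sigma^2\varphi(T-R-1).$$
When $t\in\Lambda$ we have $\psi\ge1$. When $a\in\Lambda$ and $s\in J$ we have $|a-s|\le T-R-2$. Integrating over $t$ given $(z,P\xi)$ yields
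$$\mathbb E[\psi p]\ge2R\,\varphi(T-R-2)\,\mathbb EH(z).$$
Lemma C.1 gives $\mathbb EH(z)\le O(e^{-T/\sigma^2})+o(1)$. By Lemma B.1b,
$$\mathbb EH(z')\le O(e^{-T/(2\sigma^2)})+o(1). \tag{C.1}$$

*Step 2: comparison with the attacked point.* Let $\hat x=x-T\mathbf 1/d$, and let
$$\hat x'=\hat x-P\Delta=P(z'+\xi)+(t-T)\mathbf 1/d .$$
Since $P\,\mathbb E\Delta=0$,
$$\mathbb E|f(\hat x)-f(\hat x')|^2\le\mathrm{Lip}(g)^2\|W\|_F^2\,\mathrm{Var}\,\Delta_1=O(1).$$
Hence there is $D=O(1)$ such that $|f(\hat x)-f(\hat x')|\le D$ with probability at least $1-\varepsilon'$. On that event $p(\hat x)\le e^Dp(\hat x')$.

Also, $|t|\le R$ and $s'\in J$ hold with probability at least $1-2\varepsilon'-o(1)$. Given $(z,\Delta,P\xi)$, the density of $t-T$ is at most $1/\sigma$. Thus
$$\mathbb Ep(\hat x)\le3\varepsilon'+o(1)+e^D\,\frac{2R}\sigma\,\mathbb EH(z').$$
By (C.1), this is at most $4\varepsilon'$ for a large enough constant $T$. So $\Pr[f(\hat x)\ge0]\le\varepsilon/2$.

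The law of $(z,\xi)$ is symmetric. The same argument with all signs reversed gives $\Pr[f(x+T\mathbf 1/d)\le0]\le\varepsilon/2$. Since $\mathbf 1/d=u/\sqrt d$, the theorem follows. ∎

## D Robustness Through Deleting and Voting

**Lemma D.1** (flat spectrum). *Take $\mathcal G,V,r$ as in Theorem 5.2. Suppose $WU$ has the law of $W$ for all $U\in\mathcal G$. Put $S=PW^\top WP/\|W\|_F^2$, with $S=0$ if $W=0$. Then $\|\mathbb ES\|\le1/r$. For $N\ge r\log d$ independent copies, with probability at least $1-d^{-7}$,*
$$\Big\|\frac1N\sum_nS_n\Big\|\le\frac8r. \tag{D.1}$$

*Proof.* The projection $P$ commutes with $\mathcal G$, and hence so does $\mathbb ES$. Each eigenspace with a positive eigenvalue is thus an invariant subspace of $V^\perp$, and has dimension at least $r$. As $\mathrm{tr}\,\mathbb ES\le1$, the first claim follows.

For the second, we use the matrix Chernoff bound [25]. For independent $d\times d$ matrices $0\preceq S_n\preceq I$ with $\|\sum_n\mathbb ES_n\|\le\rho$, it states that $\Pr[\|\sum_nS_n\|\ge8\rho]\le d(e^7/8^8)^\rho\le de^{-8\rho}$. Take $\rho=N/r$. ∎

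*Proof of Theorem 5.2.* Equivariance and invariance of the data imply the hypothesis of Lemma D.1.

(a) At a point with margin $\gamma$, an error requires $\delta^\top S\delta>\gamma^2$. By Markov's inequality, this has probability at most $\tau^2/(r\gamma^2)$.

(b) Call run $n$ *bad* if $f_n$ does not have margin $\gamma$ at $(Px+\zeta_n,y)$. Given $(f_n,x_0,y)$, the vectors $Px+\zeta_n$ and $x$ are Gaussian with covariance $\sigma^2I/d$, and with means $Px_0$ and $x_0$. Their likelihood ratio has second moment $\exp(d\|(I-P)x_0\|^2/\sigma^2)$. By Cauchy–Schwarz and Jensen's inequality,
$$\Pr[n\text{ is bad}]\le\Pr\big[\|(I-P)x_0\|>R\sigma/\sqrt d\big]+e^{R^2/2}\sqrt\varepsilon=:\varepsilon_1 .$$
So fewer than $N/4$ runs are bad, except with probability $4\varepsilon_1$.

Suppose this and (D.1) both hold, and take any $\delta$ with $\|\delta\|\le\gamma\sqrt r/6$. At most $8N/36<N/4$ runs have $\delta^\top S_n\delta>\gamma^2$. Every other run that is not bad classifies $x+\delta$ correctly, because
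$$\tilde f_n(x+\delta)=g_n\big(W_n(Px+\zeta_n)+W_nP\delta\big).$$
These runs form a strict majority. ∎

*Proof of Corollary 5.3.* Permutations act irreducibly on $u^\perp$, so $r=d-1$. Also $\|(I-P)x_0\|=|s|/\sqrt d$, so the first term in Theorem 5.2b is at most $4/(R\sigma)^2$. Taking $R$ large, we see that the error of the vote tends to zero with the probability that the margin fails. It remains to find $\gamma$.

(a) If $yf(x)\ge1$, then $f$ has margin $1/(2C(f))=\Omega(1/\sqrt{kd})$. This fails with probability at most $4\,\mathbf{Loss}_0(f)$, which is as small as we wish by Theorem 5.1a.

(b) The network of [1] is
$$f(x)=\sum_i\mathsf{ReLU}(\langle w_i,x\rangle+\rho_i-b)-\mathsf{ReLU}(-\langle w_i,x\rangle+\rho_i-b).$$
Its training is equivariant. We use the parameters of the appendix of [1], return a uniform iterate from the window in its Theorem D.1, and draw the Gaussian variables $\rho_i$ once. For a parameter $\Xi_2\to\infty$ with $\Xi_2^{100}\le d^{c_0}$, the following results of [1] hold with probability $1-o(1)$:

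- $yf(x)\ge1$ and $\|W\|_F^2\le d$. These follow by Markov's inequality from Theorem D.1 there, which bounds the average regularized objective by $o(1)$.
- $b=k^{-1/2}\Xi_2^{-8}$ and $\max_i|\rho_i|\le b/10$, by Definition C.12 there and a Gaussian tail bound.
- At most $O(k\Xi_2)$ neurons have $|\langle w_i,x\rangle|\ge b/10$, by Theorem C.2 and Lemma C.19 there.

Perturb $Wx$ by a vector of norm at most $b/2$. All other neurons stay inactive, so $f$ changes by $O(b\sqrt{k\Xi_2})=o(1)$. Hence $\gamma=b/(2\sqrt d)$ is a valid margin. The resulting radius is at least $b/13\ge k^{-1/2}d^{-c_0}$. ∎

*Remark D.2 (estimating $u$).* We have $\mathbb E[yx]=\mathbb E|s|\cdot u/\sqrt d$ and $\mathbb E|s|=\Omega(1)$. From $d^4$ samples, the normalized empirical mean $\hat u$ satisfies $\|\hat u-u\|\le d^{-5/4}$ with probability $1-o(1)$. Using $\hat u$ in Algorithm 1 then moves the input of every $f_n$ by $o(1/d)=o(\gamma)$, again with probability $1-o(1)$. This uses an $o(1)$ fraction of the margin, so Corollary 5.3 is unchanged.

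## E Adversarial Training Reduces to Deleting One Direction

Throughout, $\log d/\sqrt d\le\tau\le1/\sqrt k$.

**Lemma E.1.** *If $\mathbf{Reg}(f)\le2$, then $\mathbf{Obj}_\perp(f)\le\mathbf{Obj}_\tau(f)+O(\sqrt k/d)$.*

*Proof.* The point $Px$ lies within $(|t|-\log d)_+/\sqrt d$ of the $\tau$-ball around $x$. The network is $O(\sqrt{kd})$-Lipschitz, and $\mathbb E(|t|-\log d)_+\le\mathbb Ee^{|t|}/d=O(1/d)$. ∎

A *mixture of cost $C$* is a function
$$F(x)=c+C\,\mathbb E\big[\omega\,\mathsf{ReLU}(\langle v,x\rangle+b)\big],$$
with a random sign $\omega$, unit vector $v$ and integrable bias $b$. A two-layer network is a mixture of cost $\sum_i|a_i|\|w_i\|$.

**Lemma E.2** (symmetrize and sample). *Let $F$ be a mixture of cost $C=O(\sqrt{kd})$ with $v\perp u$. There is a two-layer network $f$ of width $m$, whose neurons are scaled and permuted neurons of $F$, such that*
$$\mathbf{Reg}(f)=\lambda C,\qquad\mathbf{Loss}_\tau(f)\le\mathbf{Loss}_0(\mathsf{Sym}F)+O(\tau\sqrt k).$$

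*Proof.* The function $\mathsf{Sym}F$ is the mixture in which $v$ is permuted at random. Following Maurey's sampling argument [2], draw $m$ independent signed neurons $h_i$ from it, with directions $v_i$. Set
$$f=\mathbb E_x[\mathsf{Sym}F]+\frac Cm\sum_i(h_i-\mathbb E_xh_i).$$
With balanced layers, $\mathbf{Reg}(f)=\lambda C$. Since $\mathrm{Var}_xh_i\le\nu^2/d$,
$$\mathbb E\|f-\mathsf{Sym}F\|_{L^2}^2\le\frac{C^2\nu^2}{md}=O(k/m)=O(\tau^2k).$$
By Cauchy–Schwarz and Lemma D.1 with $W=v^\top$, with probability at least $1-d^{-7}$,
$$\mathrm{Lip}(f)\le C\Big\|\frac1m\sum_iv_iv_i^\top\Big\|^{1/2}=O(\sqrt k).$$
By Markov's inequality, some draw has both this Lipschitz constant and $L^2$ error $O(\tau\sqrt k)$. ∎

*Remark E.3.* Sample $n$ neurons from a two-layer $o(1)$-minimizer of $\mathbf{Obj}_0$ in the same way, but without permuting. The loss grows by $O(\sqrt{k/n})$, and $\mathbf{Reg}$ does not grow. Taking $n=\lceil k\log k\rceil$ gives an $o(1)$-minimizer of rank at most $n$.

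*Proof of Theorem 5.4.* Lemma E.1 gives $\mathrm{OPT}_\perp\le\mathrm{OPT}_\tau+O(\tau\sqrt k)$ at every depth.

(a) On the event (D.1), for all $x$ and $\delta$,
$$\frac1N\sum_n|f_n(Px+P\delta)-f_n(Px)|\le\frac1N\sum_nC(f_n)\sqrt{\delta^\top S_n\delta}=O(\sqrt k)\|\delta\|.$$
By convexity, the left side of the claim is at most $\frac1N\sum_n\mathbf{Obj}_\perp(f_n)+O(\tau\sqrt k)$. Each $\mathbf{Obj}_\perp(f_n)$ is at most $\mathrm{OPT}_\perp+\eta$.

(b) Apply Lemma E.2 to $f\circ P$, along a minimizing sequence for $\mathbf{Obj}_\perp$. This gives $\mathrm{OPT}_\tau\le\mathrm{OPT}_\perp+O(\tau\sqrt k)$. The statement about minimizers now follows from Lemma E.1. ∎

*Proof of Proposition 5.6a.* Apply Lemma E.2 to $f\circ P$, where $f$ is the block network with loss $\varepsilon/2$ and $n=\Theta(k)$. Each resulting neuron is proportional to $P\mathbf 1_B$ for a set $B$ of size $\Theta(d/k)$. Take $\tau=c/\sqrt k$ with $c$ small. ∎

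## F The Features of Adversarial Training

Let $f(x)=a_0+\sum_ia_i\mathsf{ReLU}(\langle w_i,x\rangle+b_i)$ be as in Theorem 5.5. Write $a=(a_i)_{i\ge1}$ and $v_i=Pw_i$.

Choose $\mu$ small and then $c$ small. Lemma A.1, Theorem 5.4b and Lemma E.1 give $\mathcal E_\tau(f)\le\varepsilon$ and $\mathbf{Loss}_0(f\circ P)\le\varepsilon_0$. By (B.1),
$$\tfrac12\le\mathbb E|f(Px)-f(Px')|\le C(f)\sqrt{\mathrm{Var}\,\Delta_1}.$$
So $C(f)=\Omega(\sqrt{kd})$. Together with $\mathbf{Reg}(f)\le2$, this gives
$$\|a\|^2,\ \|W\|_F^2,\ C(f)=\Theta(\sqrt{kd}). \tag{F.1}$$

### F.1 A Few Atoms Carry Little Weight

**Lemma F.1.** *Let $h(x)=\mathsf{ReLU}(\langle v,x\rangle+b)$ and $|J|\le q$. Let $\mathbb E_J$ average over the coordinates in $J$. Then*
$$\|\mathsf{Sym}(h-\mathbb E_Jh)\|_{L^2}\le\nu\sqrt q\,\|v\|/d .$$

*Proof.* The $x_j$ are i.i.d., so we may use the orthogonal Efron–Stein decomposition $h=\sum_{A\subseteq[d]}h_A$; see [20, Chapter 8]. Norms of functions in this proof are in $L^2$. We have $h-\mathbb E_Jh=\sum_{A\cap J\ne\emptyset}h_A$, and
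$$\sum_A|A|\,\|h_A\|^2=\sum_j\mathbb E\,\mathrm{Var}_{x_j}h\le\nu^2\|v\|^2/d .$$

Let $G$ be a symmetric function of norm $1$. Then $\|G_A\|$ depends only on $|A|$. Among sets of size $n$, at most a fraction $nq/d$ meet $J$. Hence
$$\sum_{A\cap J\ne\emptyset}\frac{\|G_A\|^2}{|A|}\le\frac qd .$$
(These are the Shapley weights of [21].) By Cauchy–Schwarz, $\langle G,h-\mathbb E_Jh\rangle\le\nu\sqrt q\,\|v\|/d$. Take the supremum over $G$. ∎

*Proof of Theorem 5.5a.* Let $J_i$ hold the $q$ largest coordinates of $w_i$ in absolute value. Split $v_i=v_i^{\rm in}+v_i^{\rm out}$ into its parts on and off $J_i$. With $\tilde x$ an independent copy of $x$, define
$$h_i=\mathsf{ReLU}(\langle v_i,x\rangle+b_i),\qquad h_i'=\mathbb E_{\tilde x}\,\mathsf{ReLU}\big(\langle Pv_i^{\rm out},x\rangle+\langle v_i^{\rm in},\tilde x\rangle+b_i\big).$$

Since $v_i\perp u$, we have $|\langle v_i^{\rm out},u\rangle|=|\langle v_i^{\rm in},u\rangle|\le\sqrt{q/d}\,\|v_i\|$. So $\|h_i'-\mathbb E_{J_i}h_i\|_{L^2}\le\nu\sqrt q\,\|v_i\|/d$. With Lemma F.1, the mixture $F'=a_0+\sum_ia_ih_i'$ satisfies
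$$\mathbf{Loss}_0(\mathsf{Sym}F')\le\mathbf{Loss}_0(f\circ P)+\frac{2\nu\sqrt q}{d}\,C(f)=\mathbf{Loss}_0(f\circ P)+O\big(\sqrt{qk/d}\big).$$

Its neurons are orthogonal to $u$, and
$$\|Pv_i^{\rm out}\|^2\le\|w_i\|^2-\langle w_i,u\rangle^2-\|v_i^{\rm in}\|^2\le\|w_i\|^2-\tfrac12\mathrm{top}_q(w_i).$$
By the AM–GM inequality, its cost $C'$ obeys $\lambda C'\le\mathbf{Reg}(f)-\frac\lambda4\sum_i\mathrm{top}_q(w_i)$. Lemmas E.2 and E.1 now give
$$\mathrm{OPT}_\tau\le\mathbf{Obj}_\tau(f)-\frac\lambda4\sum_i\mathrm{top}_q(w_i)+O\big(\tau\sqrt k+\sqrt{qk/d}\big).$$
Use $\mathbf{Obj}_\tau(f)\le\mathrm{OPT}_\tau+o(1)$, and divide by $\lambda\|W\|_F^2=\Theta(1)$. ∎

### F.2 Order $d/k$ Atoms Carry Constant Weight

Take $\Delta$ from Lemma B.1 with $\theta=4$.

**Lemma F.2.** *Let $v\perp u$ be a unit vector, and put $\phi(a)=\mathbb E_\xi\mathsf{ReLU}(a+b+\langle v,\xi\rangle)$. Let $G(z,\Delta)\in[-1,1]$ be invariant under permutations of the pairs $(z_j,\Delta_j)$. For $1\le q\le d$,*
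$$\Big|\mathbb E\big[G\cdot\big(\phi(\langle v,z\rangle)-\phi(\langle v,z'\rangle)\big)\big]\Big|\le\frac{O(1)}{\sqrt{kd}}\Big(\mathrm{top}_q(v)+\frac kd+\sqrt{\frac d{kq}}\Big).$$

*Proof.* Gaussian smoothing gives $|\phi''|=O(\sqrt d)$ and $|\phi'''|=O(d)$. Put $D_j=\Delta_j-4/d$, so that $\langle v,\Delta\rangle=\langle v,D\rangle$. We have $\mathbb E|z_j|\le\sqrt k/d$. Lemma B.1a gives $\mathbb ED_jz_j=0$ and
$$\mathbb E|D_j|=O\big(\tfrac1d\big),\quad\mathbb E|D_jz_j|=O\big(\tfrac1{d\sqrt k}\big),\quad\mathbb E|D_j|z_j^2=O\big(\tfrac1{dk}\big),\quad\mathbb ED_j^2z_j^2=O\big(\tfrac1{dk^2}\big).$$

Write $Z=\langle v,z\rangle$ and $Z_j=Z-v_jz_j$. By Taylor's theorem, the difference in the lemma equals $Y_1+Y_2$ up to an $L^1$ error $O(\sqrt d)\,\mathbb E\langle v,D\rangle^2=O(1/(k\sqrt d))$, where
$$Y_1=\sum_jv_jD_j\phi'(Z_j),\qquad Y_2=\sum_jv_jD_j\big(\phi'(Z)-\phi'(Z_j)\big).$$

*The term $Y_1$.* Let $c_j=\mathbb E[GD_j\phi'(Z_j)]$. Swapping the pairs $j$ and $l$ shows that $c_l=\mathbb E[GD_j\phi'(Z_j+(v_j-v_l)z_l)]$. By independence,
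$$|c_j-c_l|\le O(\sqrt d)\,|v_j-v_l|\,\mathbb E|D_j|\,\mathbb E|z_l|=O(\sqrt k\,d^{-3/2})\,|v_j-v_l| .$$
Since $\sum_jv_j=0$,
$$|\mathbb E[GY_1]|=\frac1{2d}\Big|\sum_{j,l}(v_j-v_l)(c_j-c_l)\Big|=O(\sqrt k\,d^{-3/2}).$$

*The term $Y_2$.* The $q$ largest coordinates of $v$ contribute at most
$$O(\sqrt d)\,\mathrm{top}_q(v)\,\mathbb E|D_1z_1|=O\big(\mathrm{top}_q(v)/\sqrt{kd}\big)$$
in $L^1$. The other coordinates satisfy $|v_j|\le q^{-1/2}$. Their contribution is
$$\phi''(Z)\sum_jv_j^2D_jz_j+O(d)\sum_j|v_j|^3|D_j|z_j^2 ,$$
with both sums restricted to them. The first sum has independent centered terms, so its $L^2$ norm is $O(1/(k\sqrt{qd}))$. Both displayed terms are therefore $O(1/(k\sqrt q))$ in $L^1$. Adding the bounds proves the lemma. ∎

*Proof of Theorem 5.5b.* Put $\bar F(z)=\mathbb E_\xi\,\mathsf{Sym}(f\circ P)(z+\xi)$. By convexity, its loss is at most $\varepsilon_0$. Let $G=\mathrm{sign}(\bar F(z)-\bar F(z'))$. Then (B.1) gives
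$$\mathbb E\big[G\cdot(\bar F(z)-\bar F(z'))\big]\ge\tfrac12 .$$

The function $G$ is permutation invariant, so $\mathsf{Sym}$ may be dropped from the second factor. Applying Lemma F.2 to each neuron with $v_i\ne0$,
$$\frac12\le\frac{O(1)}{\sqrt{kd}}\sum_i|a_i|\frac{\mathrm{top}_q(v_i)}{\|v_i\|}+O\Big(\frac kd+\sqrt{\frac d{kq}}\Big).$$
Take $q=\lceil Kd/k\rceil$ with $K$ large, so that the last term is at most $1/4$. Since $\mathrm{top}_q(v_i)/\|v_i\|\le\sqrt{\mathrm{top}_q(v_i)}$, Cauchy–Schwarz and (F.1) give
$$\sum_i\mathrm{top}_q(v_i)\ge\frac{\Omega(kd)}{\|a\|^2}=\Omega(\|W\|_F^2).$$

Finally, $\mathrm{top}_q(v_i)\le2\,\mathrm{top}_q(w_i)+2(q/d)\|w_i\|^2$, and $q/d=o(1)$. Hence $\mathrm{Pure}_q(W)=\Omega(1)$. The same holds for larger $q$ by monotonicity. ∎
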